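# Exact learning exponent and saturation of the semi-supervised pure greedy algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the pure greedy algorithm (kernel matching pursuit, $L_2$-boosting) learns from a dictionary of kernel sections centered at labeled and unlabeled points. For a $C^s$ kernel in dimension $d$ and a target with approximation exponent $q\in(0,1]$, the minimax rate with $n$ labels is $n^{-\kappa(q)}$, where $\kappa(q)=2q/(2q+p(2-q))$ and $p=2d/(d+2s)$. We prove that the worst-case exponent of the pure greedy algorithm is exactly $\kappa(\min\{q,q^*\})$, with a threshold $q^*=0.535\ldots$ that is independent of $s$ and $d$. Below the threshold the algorithm is minimax optimal, with no logarithmic loss. Above it the algorithm loses a power of $n$, whatever the stopping rule and the number of unlabeled points.

**Keywords:** Semi-supervised learning; Pure greedy algorithm; Data-dependent hypothesis space; Minimax rate; Saturation

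## 1. Introduction

Greedy algorithms build a kernel expansion one term at a time, which is attractive when unlabeled data supply many candidate centers. Chen, Zhou, Tang, Li, and Pan (2013) studied the orthogonal greedy algorithm in this setting. They asked about other greedy schemes, among them the pure one, and called for lower bounds. The pure scheme never refits and has the cheapest steps. It is widely used under the names matching pursuit (Mallat & Zhang, 1993; Vincent & Bengio, 2002) and $L_2$-boosting.

Two lines of work bear on its learning rate.

- **Statistical results.** Boosting a fixed linear smoother is minimax optimal and adapts to higher smoothness (Bühlmann & Yu, 2003). For greedy selection, consistency is known (Bühlmann, 2006), as are upper bounds under sparse eigenvalue conditions (Kueck, Luo, & Spindler, 2016). Those conditions fail for the nearly parallel sections of a smooth kernel.
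- **Noiseless approximation.** For targets in the convex hull of an arbitrary dictionary, the worst-case error after $k$ steps has exponent $0.182\ldots$. The upper bound is due to Sil'nichenko (2004), after DeVore and Temlyakov (1996) and Konyagin and Temlyakov (1999). The lower bound is due to Klusowski and Siegel (2023), after Livshitz and Temlyakov (2003) and Livshits (2009). On some larger classes the algorithm has the optimal order (Livshits, 2004).

The noiseless results do not determine the learning rate. They count iterations, and a slow algorithm may still use its labels optimally. They also ignore smoothness, which accelerates the orthogonal algorithm (Siegel & Xu, 2022; Li & Siegel, 2024) and improves the rates of coefficient regularization (Shi, Feng, & Zhou, 2011; Shi, Huang, Feng, & Suykens, 2019).

This paper finds the exact learning exponent for every kernel smoothness, dimension and approximation exponent.

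- For $q<q^*$, the pure greedy algorithm attains the minimax rate up to a constant. No symmetry, definiteness or incoherence is required.
- For $q>q^*$, it saturates at the exponent belonging to $q^*$. This happens even with oracle stopping and a target that is a combination of two kernel sections.
- The lower bound comes from a slow trajectory that is produced by a smooth, strictly positive kernel and survives random design and label noise.

Section 2 describes the algorithm and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds. Section 6 discusses their scope.

## 2. The semi-supervised pure greedy algorithm

Let $X=X_1\cup X_2$ be the union of two disjoint closed unit cubes in $\mathbb R^d$. The upper bounds hold, with the same proofs, on one cube or any finite union of disjoint cubes.

Let $\rho$ be a distribution on $X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho$. We observe independent labeled pairs $(x_i,y_i)_{i\le n}$ and unlabeled points $x_{n+1},\dots,x_N$, where $N=n+m$.

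We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2_{\rho_X}$. The subscripts $n$ and $N$ indicate their empirical versions on the labeled points and on all points. Put
$$\mathcal E(f)=\int(f(x)-y)^2d\rho,\qquad \mathcal E_{\mathbf z}(f)=\|y-f\|_n^2,\qquad \xi_i=y_i-f_\rho(x_i).$$
The operator $\pi$ truncates a function to $[-M,M]$.

For a kernel $K$ let $K_u=K(u,\cdot)$. As in Chen et al. (2013), the dictionary is
$$\mathcal D=\{K_{x_i}/\|K_{x_i}\|_N:\ i\le N\}.$$
We denote by $\|f\|_{\ell_1}$ the least $\ell_1$ norm of the coefficients in an expansion of $f$ over $\mathcal D$.

**Table 2.1.** Semi-supervised pure greedy algorithm.

> **Input:** the data, $K$, and a budget $B\ge1$. Set $\hat f_0=0$.
>
> **Iteration:** for $k=1,2,\dots$, choose $\phi_k\in\arg\max_{\phi\in\mathcal D}|\langle y-\hat f_{k-1},\phi\rangle_n|$, and set
> $c_k=\langle y-\hat f_{k-1},\phi_k\rangle_n$ and $\hat f_k=\hat f_{k-1}+c_k\phi_k$.
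>
> **Output:** $\pi(\hat f_{\hat k})$, where $\hat k$ is the first $k\ge0$ with $\sum_{i\le k}|c_i|\ge B$ or $|c_{k+1}|\le 1/(nB)$.

Ties may be broken arbitrarily. Clearly $\hat k\le nB^2+1$. Our lower bound concerns the whole sequence $(\hat f_k)_{k\ge0}$ and does not depend on this stopping rule.

## 3. Main result

**Definition 1.** The space $\mathcal H_1$ consists of the functions $f=\sum_j a_jK_{u_j}/\|K_{u_j}\|$ with $u_j\in X$ and $\sum_j|a_j|<\infty$. Its norm is the infimum of $\sum_j|a_j|$, and $\mathcal B_R$ is its ball of radius $R$. The regularization error is
$$D(\lambda)=\inf_{f\in\mathcal H_1}\{\|f-f_\rho\|^2+\lambda\|f\|_{\mathcal H_1}\}.$$

**Definition 2.** Let $s>0$ and $0<q\le1$. The pair $(K,\rho)$ is *$(s,q)$-regular* if:

1. $0<k_0\le K\le k_1$, and the Hölder norm $\|K\|_{C^s(X\times X)}$ is at most $c_s$;
2. $\rho_X$ has a density bounded below by $c_\rho>0$;
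3. $D(\lambda)\le c_q\lambda^q$ for all $\lambda>0$.

We call $M,k_0,k_1,c_s,c_\rho,c_q$ the *regularity constants*. Since $D\le M^2$, regularity for $q$ implies regularity for every smaller exponent.

Set
$$p=\frac{2d}{d+2s},\qquad \kappa(q)=\frac{2q}{2q+p(2-q)},\qquad B_q=n^{(1-q)\kappa(q)/q}.$$
The upper bounds require enough centers:
$$N/\log N\ge n^{d(2-q)\kappa(q)/(2sq)}.\tag{3.1}$$
For large $n$, this holds whenever $m\ge n^{1+d/(2s)}$.

To define the threshold, let
$$G(\gamma)=\min_{1\le x\le2}\,(x-1+x^{-1-\gamma}),\qquad 0<\gamma\le1.2.$$
The minimum is attained at $x_\gamma=(1+\gamma)^{1/(2+\gamma)}$. For each $x\in[1,2]$, the function $\gamma(x-1+x^{-1-\gamma})$ is strictly increasing in $\gamma$, because $\gamma\log x<1$. Hence $\gamma G(\gamma)$ is strictly increasing. Define
$$\gamma^*G(\gamma^*)=1,\qquad \gamma^*=1.152\ldots,\qquad q^*=\frac{\gamma^*}{1+\gamma^*}=0.535\ldots$$
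The number $\gamma^*$ is the root that appears in Sil'nichenko (2004).

**Theorem 1.** *Let $(K,\rho)$ be $(s,q)$-regular with $q<q^*$. If (3.1) holds and $B=B_q$, then*
$$\mathbb E\big[\mathcal E(\pi(\hat f_{\hat k}))-\mathcal E(f_\rho)\big]\le Cn^{-\kappa(q)},$$
*where $C$ depends only on $d,s,q$ and the regularity constants.*

**Theorem 2.** *Let $d\ge1$, $s>0$ and $\kappa'>\kappa(q^*)$. There are a distribution $\rho$ with uniform marginal and kernels $K^{(n)}$ with the following properties. The pairs $(K^{(n)},\rho)$ are $(s,1)$-regular with constants independent of $n$, and $f_\rho$ is a linear combination of two sections of $K^{(n)}$. With probability tending to one as $n\to\infty$, uniformly in $m\ge0$, the iterates for $K^{(n)}$ satisfy*
$$\inf_{k\ge0}\ \big[\mathcal E(\pi(\hat f_k))-\mathcal E(f_\rho)\big]\ge n^{-\kappa'}.$$

The following benchmark is obtained by standard methods.

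**Proposition 1.** *Let $0<q\le1$.*

(a) *Under $(s,q)$-regularity and (3.1), the truncated minimizer of $\mathcal E_{\mathbf z}$ over $\{\|f\|_{\ell_1}\le CB_q\}$ has expected excess error $O(n^{-\kappa(q)})$, for a suitable $C$.*

(b) *For suitable regularity constants, every estimator has worst-case expected excess error at least $cn^{-\kappa(q)}$, even if it knows $K$ and $\rho_X$.*

Define the *learning exponent* of a method as the supremum of those $a$ for which its worst-case expected excess error is $O(n^{-a})$ for every choice of regularity constants. The method may choose $m$ and its stopping rule freely. Applying Theorem 1 with exponents increasing to $q^*$ gives the following consequence.

**Corollary 1.** *For all $d\ge1$, $s>0$ and $0<q\le1$, the best learning exponent of any method is $\kappa(q)$. That of the pure greedy algorithm is $\kappa(\min\{q,q^*\})$.*

For example, when $s=d/2$ and $q=1$, the two exponents are $2/3$ and $0.422\ldots$. For $q=1$ and any $s$, the pure greedy algorithm behaves as if the capacity exponent $p$ were multiplied by $1+2/\gamma^*=2.73\ldots$.

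Chen et al. (2013) state the exponent $\min\{2/(2+p),q/(2-q)\}$ for the orthogonal algorithm, with the same $p$ when $s\le1$. For $q$ slightly below one this exceeds $\kappa(q)$, so by Proposition 1(b) it cannot hold uniformly over regular pairs. We do not use that bound.

## 4. Error analysis

### 4.1. Estimate of the sample error

**Lemma 1.** *Let $R\ge1$ and $\eta>0$. There is a random variable $U\ge0$ with $\mathbb EU\le C_\eta$ such that, for all $f\in\mathcal B_R$,*
$$|\langle\xi,f_\rho-f\rangle_n|\le\eta\|f_\rho-f\|_n^2+U(R^p/n)^{2/(2+p)},\tag{4.1}$$
$$\mathcal E(\pi(f))-\mathcal E(f_\rho)\le2\{\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho)\}+U(R^p/n)^{2/(2+p)}.\tag{4.2}$$

**Proof.** If a dictionary in a Hilbert space has a $C^s$ parametrization by a compact $d$-manifold, its symmetric convex hull has entropy numbers $O(k^{-1/2-s/d})$ (Siegel & Xu, 2024). Extending $K$ to a ball in its first variable, we obtain
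$$\log\mathcal N(\mathcal B_1,\epsilon,L^2_\mu)\le C\epsilon^{-p}$$
for every probability measure $\mu$. The constant is uniform in $\mu$ and $K$. Otherwise a weighted orthogonal sum of examples with rapidly growing constants would contradict the cited result.

Lemma 8.4 of van de Geer (2000) says that, for a bounded class with this empirical entropy and independent sub-Gaussian noise, the variable
$$\sup_g\sqrt n\,|\langle\xi,g\rangle_n|/\|g\|_n^{1-p/2}$$
has a sub-Gaussian tail. Apply it, conditionally on the inputs, to $\{(f_\rho-f)/R:f\in\mathcal B_R\}$. Young's inequality gives (4.1).

Next consider the functions $g=(y-\pi(f))^2-(y-f_\rho)^2$. They satisfy $|g|\le8M^2$ and $\mathbb Eg^2\le16M^2\mathbb Eg$, and their empirical entropy is at most $CR^p\epsilon^{-p}$. The inequality of Wu, Ying, and Zhou (2007), quoted as Lemma 2 in Chen et al. (2013), gives with probability $1-e^{-t}$, for all these $g$,
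$$\mathbb Eg-\frac1n\sum_i g(x_i,y_i)\le\frac12\mathbb Eg+C(R^p/n)^{2/(2+p)}+\frac{Ct}n.$$
Since $\mathcal E_{\mathbf z}(\pi(f))\le\mathcal E_{\mathbf z}(f)$, this proves (4.2). □

### 4.2. Estimate of the hypothesis error

We first move the centers to sample points by local polynomial reproduction, following Shi et al. (2011).

**Lemma 2.** *Fix $\eta>0$. With probability at least $1-C/n$, every $\phi\in\mathcal D$ has $\|\phi\|_n^2\le1+\eta$, and every $f\in\mathcal H_1$ has an approximation $\tilde f$ with*
$$\|\tilde f\|_{\ell_1}\le C\|f\|_{\mathcal H_1},\qquad\|f-\tilde f\|_\infty\le C(\log N/N)^{s/d}\|f\|_{\mathcal H_1}.$$

**Proof.** The first claim follows from $K\ge k_0$ and Hoeffding's inequality on a finite sup-norm net of $\{K_u^2\}$.

With the stated probability, the sample has fill distance $h\le C(\log N/N)^{1/d}$ in each cube. For small $h$, Theorem 3.14 of Wendland (2005) provides weights $w_i(u)$ that reproduce at $u$ all polynomials of degree less than $s$. They vanish for $|x_i-u|>Ch$ and satisfy $\sum_i|w_i(u)|\le2$. Taylor's formula gives $\|K_u-\sum_iw_i(u)K_{x_i}\|_\infty\le Ch^s$. Apply this to each term of $f$, noting that all normalizing factors lie in $[k_0,k_1]$. □

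The next lemma measures progress by the total size of the coefficients rather than by the number of steps. It adapts the two-time argument of Konyagin and Temlyakov (1999) and Sil'nichenko (2004) to noisy data and to targets outside $\mathcal H_1$.

**Lemma 3.** *Let $0<\gamma<\gamma^*$. There are $\eta>0$ and $C$, depending only on $\gamma$ and $M$, with the following property. Suppose that $\|\phi\|_n^2\le1+\eta$ on $\mathcal D$ and that, for some $A\ge1$:*

(i) *$|\langle\xi,f_\rho-f\rangle_n|\le\eta\|f_\rho-f\|_n^2+AB^{-\gamma}$ whenever $\|f\|_{\ell_1}\le B$;*

(ii) *for each $b\in[1,B]$ there is $g_b$ with $\|g_b\|_{\ell_1}\le\eta b$ and $\|f_\rho-g_b\|_n^2\le Ab^{-\gamma}$.*

*Then $\mathcal E_{\mathbf z}(\hat f_{\hat k})-\mathcal E_{\mathbf z}(f_\rho)\le C(AB^{-\gamma}+1/n)$.*

**Proof.** Take $\eta<1/4$, and put
$$e_k=f_\rho-\hat f_k,\quad v_k=|c_{k+1}|,\quad b_k=\sum_{i\le k}|c_i|,\quad\Delta_k=\|e_k\|_n^2+2\langle\xi,e_k\rangle_n.$$
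Thus $\Delta_k=\mathcal E_{\mathbf z}(\hat f_k)-\mathcal E_{\mathbf z}(f_\rho)$. We have $\Delta_k-\Delta_{k+1}\ge(1-\eta)v_k^2$, and hence $\Delta_k\le M^2$ and $v_k\le2M$.

Let $l\le k$ with $b_k\le B$, and let $b\in[1,B]$. The greedy rule gives
$$\langle\xi+e_k,g_b-\hat f_l\rangle_n\le v_k(b_l+\eta b),\qquad\langle\xi+e_l,\hat f_k-\hat f_l\rangle_n\le v_l(b_k-b_l).$$
The left sides add up to $\Delta_l-\langle\xi,e_k\rangle_n-\langle\xi+e_k,f_\rho-g_b\rangle_n$. By (i) and (ii), the two subtracted terms total at most $2\eta\|e_k\|_n^2+CAb^{-\gamma}$. Also (i) gives $\|e_k\|_n^2\le2\Delta_l+4AB^{-\gamma}$. Therefore
$$(1-4\eta)\Delta_l\le v_k(b_l+\eta b)+v_l(b_k-b_l)+CAb^{-\gamma}.\tag{4.3}$$
If $b_{\hat k}<B$, then $v_{\hat k}\le1/(nB)$, and (4.3) with $l=k=\hat k$ and $b=B$ proves the claim.

Otherwise let $a$ be the piecewise linear function with $a(b_k)=\Delta_k$. It is nonincreasing, so it suffices to bound $a(B)$. Put $x=x_{\gamma^*}>1.2$ and $b_*=\max\{1,2M/\eta\}$. We may assume $a(B)>0$ and $B>xb_*$. Fix $\beta\in(\gamma,\gamma^*)$, so that
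$$\theta:=\beta(x-1+x^{-1-\beta})<1.$$

For $b\in[b_*,B/x)$ choose $l,k$ with $b\in[b_l,b_{l+1})$ and $xb\in[b_k,b_{k+1})$. Then $b_k-b_l\le(x-1+\eta)b$. Almost everywhere, $(1-\eta)v_l\le-a'(b)$ and $(1-\eta)v_k\le-a'(xb)$. For small $\eta$, (4.3) therefore yields
$$\theta a(b)\le-b\Phi'(b)+CAb^{-\gamma},\qquad\Phi(b):=a(xb)/x+(x-1)a(b).$$
Multiply by $b^{\beta-1}$ and integrate by parts from $b_*$ to $b=B/x$. Positivity and monotonicity of $a$ give
$$\beta\int_{b_*}^bu^{\beta-1}\Phi(u)\,du\le\theta\int_{b_*}^bu^{\beta-1}a(u)\,du+\frac{1-x^{-\beta}}x\,b^\beta a(b).$$
The integrals of $a$ cancel, leaving
$$\Phi(b)\le x^{-1}(1-x^{-\beta})a(b)+CAb^{-\gamma}.$$
Since $1-x^{-\beta}\le\beta(x-1)\le x(x-1)$, we conclude that $a(B)\le CAB^{-\gamma}$. □

### 4.3. Estimate of the learning rates

With $B=B_q$ we have $(B^p/n)^{2/(2+p)}=n^{-\kappa(q)}$. Condition (3.1) says that $B^2(\log N/N)^{2s/d}\le n^{-\kappa(q)}$. The failure event of Lemma 2 contributes $O(1/n)$ to the expected error.

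**Proof of Theorem 1.** Let $\gamma=q/(1-q)$, so that $B^{-\gamma}=n^{-\kappa(q)}$. Fix $\gamma'\in(\gamma,\gamma^*)$, and take $\eta$ from Lemma 3 for $\gamma'$.

For each $b=2^{-l}B\ge1/2$, $l\ge0$, use the bound on $D(\lambda)$ at $\lambda=C_1b^{-1-\gamma}$. It gives a nonrandom $f_b$ with
$$\|f_b\|_{\mathcal H_1}\le2c_qC_1^{q-1}b,\qquad\|f_b-f_\rho\|^2\le2c_qC_1^qb^{-\gamma}.$$
Choose $C_1$ so large that Lemma 2 gives $\|\tilde f_b\|_{\ell_1}\le\eta b$. The sum over these $b$,
$$\Xi=\sum_b(b/B)^{\gamma'-\gamma}\,b^\gamma\|f_b-f_\rho\|_n^2,$$
has bounded expectation. Moreover
$$\|f_\rho-\tilde f_b\|_n^2\le C(1+\Xi)B^{\gamma'-\gamma}b^{-\gamma'}.$$
For other $b\in[1,B]$, use the next smaller dyadic value.

Take $R=CB$ in Lemma 1, so that $\mathcal B_R$ contains all $f$ with $\|f\|_{\ell_1}\le B+2M$. Lemma 3 then applies with exponent $\gamma'$ and $A=C(1+\Xi+U)B^{\gamma'-\gamma}$. Together with (4.2), it bounds the excess error by $C(1+\Xi+U)B^{-\gamma}$. Take expectations. □

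**Proof of Proposition 1(a).** At $\lambda=n^{-\kappa(q)/q}$ we find $f$ with $\|f\|_{\mathcal H_1}\le2c_qB_q$ and $\|f-f_\rho\|^2\le2c_qn^{-\kappa(q)}$. The constrained minimizer has empirical error at most $\mathcal E_{\mathbf z}(\tilde f)$. Apply (4.1) to $\tilde f$ and (4.2) to the minimizer, and take expectations. □

## 5. Lower bound analysis

From now on $\rho_X$ is uniform. A *cutoff* of a cube is a rescaled copy of a fixed smooth function that has values in $[0,1]$, is supported inside the cube, and equals one on its middle half.

### 5.1. The minimax lower bound

Let $J$ be a power of $2^d$, and split $X_2$ into $J$ congruent cubes. Inside them place rescaled copies $\omega_1,\dots,\omega_J$ of a smooth bump of mean zero, with $\|\omega_i\|^2=1/J$. Let $Z$ be their span. Combining the $\omega_i$ with the signs of a Hadamard matrix gives an orthonormal basis $\varphi_1,\dots,\varphi_J$ of $Z$. The derivatives of $\varphi_i$ of order $k\ge0$ are $O(J^{k/d})$.

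**Proof of Proposition 1(b).** Let $\psi_i$ be cutoffs of the $J$ cubes, and put
$$K(u,x)=1+cJ^{-s/d}\sum_i\psi_i(u)\varphi_i(x).$$
For small $c$, this kernel satisfies condition 1 of Definition 2 uniformly in $J$. Since $\|\varphi_i\|_{\mathcal H_1}\le CJ^{s/d}$, every $f\in Z$ has $\|f\|_{\mathcal H_1}\le CJ^{1/p}\|f\|$.

Take $J\asymp n^{1-\kappa(q)}$ and $a^2=c'J/n$ with $c'$ small. Consider labels $y=\pm1$ with regression functions $a\sum_i\pm\omega_i$. Each of these satisfies
$$D(\lambda)\le\min\{a^2,C\lambda J^{1/p}a\}\le(C\lambda J^{1/p})^qa^{2-q}\le C\lambda^q.$$
Flipping one sign changes the law of the data by Kullback–Leibler divergence at most $Cna^2/J$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a lower bound of order $a^2\asymp n^{-\kappa(q)}$. □

### 5.2. A self-similar path

The mechanism behind Theorem 2 is as follows. Suppose the dictionary contains $e+g$ and $e-g$, where $\|e\|=1$ and $g\perp e$ is small. Let $w$ be the correlation of the residual with $g$. The algorithm alternates between the two atoms, the $e$-component of the residual flips between $\pm w$, and the winning correlation is about $2w$. A competing pair $e'\pm g'$ with $e'\perp e$ is ignored unless $g'$ is twice as good as $g$.

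We use this factor of two to lead the algorithm along a slow path. By the end of the path it has also fitted the noise in $Z$. Self-similar paths and two-atom targets already occur in the noiseless constructions cited in Section 1. Our path is read off from the case of equality in Lemma 3.

Fix $\gamma\in(\gamma^*,1.2)$. To an even function $\Gamma$ on $\mathbb R$ associate $F(x)=x^{-\gamma/2}\Gamma(\log x)$, $x>0$.

**Lemma 4.** *There are $0<\tau\le\eta\le1/10$ and an even, continuous, compactly supported $\Gamma$ whose Fourier transform is positive almost everywhere, such that*
$$\operatorname{Lip}F\le2-4\eta,\qquad-F'(1+)=1,\qquad-F'(1-)=1-\tau.$$

**Proof.** Let $\ell=1/G(\gamma)$. Then $1.1<1/G(1)<\ell<\gamma$. Define
$$F_0(x)=\begin{cases}1-\ell(x-1),&1\le x\le x_\gamma,\\ \ell x^{-1-\gamma},&x\ge x_\gamma,\end{cases}$$
and $F_0(x)=x^{-\gamma}F_0(1/x)$ for $x<1$. The corresponding $\Gamma_0$ is even, and $F_0$ is $C^1$ except at $1$.

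On $(0,1/x_\gamma]$ we have $F_0(x)=\ell x$. On $[1/x_\gamma,1]$ it equals $(1+\ell)x^{-\gamma}-\ell x^{-1-\gamma}$, which is concave with final slope $\ell-\gamma$. Hence $|F_0'|\le\ell$ and $0\le F_0(x)\le\ell x$.

Let $\beta=1+\gamma/2$ and $t_0=\log x_\gamma<1/4$. In the sense of distributions,
$$\beta^2\Gamma_0-\Gamma_0''=(2\ell-\gamma)\delta_0+(1+\ell)(1+\gamma)e^{\gamma|t|/2}\mathbf 1_{|t|\le t_0}.$$
Since $\sin v/v\ge-1/4$, we have for every $u$
$$\int_0^{t_0}e^{\gamma t/2}\cos(ut)\,dt\ge-\frac1{16}-\frac{e^{0.15}-1}8>-0.085.$$
Also $2\ell-\gamma>1$ and $2(1+\ell)(1+\gamma)<10$. Thus $\Gamma_0$ has a positive Fourier transform.

Multiply $\Gamma_0$ by $(1-|t|/R)_+$. This preserves positive definiteness and raises the Lipschitz constant to at most $\ell(1+1/R)$. Then convolve with an even, smooth, positive definite probability density of small support. For large $R$ and small enough support, the result $\Gamma_1$ satisfies $\operatorname{Lip}F_1<\gamma\Gamma_1(0)$. Rescale it so that $\Gamma_1(0)=2/\gamma$. Then $\operatorname{Lip}F_1<2$ and $-F_1'(1)=1$.

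The triangle $\Gamma_2(t)=\frac12(2/\gamma-|t|)_+$ has an almost everywhere positive Fourier transform, with $-F_2'(1+)=1$ and $F_2'(1-)=0$. Take $\Gamma=(1-\tau)\Gamma_1+\tau\Gamma_2$, with $\eta$ and then $\tau$ small. □

For $h>0$ put $b_j=e^{jh}$. By Lemma 4 there are linearly independent vectors $\bar r_0,\bar r_1,\dots$ in a Hilbert space with
$$\langle\bar r_j,\bar r_i\rangle=(b_ib_j)^{-\gamma/2}\Gamma((i-j)h)=b_j^{-\gamma}F(b_i/b_j).$$
Choose $T\ge2$ so that $\bar r_i\perp\bar r_j$ for $|i-j|\ge T-1$. For a small $\delta>0$ define
$$g_j=\delta\,\frac{\bar r_j-\bar r_{j+1}}{b_{j+1}-b_j},\qquad\sigma_j=\delta b_j^{-1-\gamma/2},\qquad\bar r_j(t)=(1-t)\bar r_j+t\bar r_{j+1}.$$
For fixed $h$ we have $\|g_j\|\asymp\sigma_j$. If $\mu_k$ is the mean of $-F'$ on $[e^{kh},e^{(k+1)h}]$, then
$$\langle\bar r_j(t),g_{j+k}\rangle=\delta b_j^{-1-\gamma}\mu_k(t),\qquad\mu_k(t):=(1-t)\mu_k+te^{-(1+\gamma)h}\mu_{k-1}.\tag{5.1}$$
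Note that $\mu_k(t)=0$ for $|k|>T$. Set $\theta=\mu_0/\mu_{-1}$, and define $\chi$ by
$$1+\theta^2+2\theta\chi=4.\tag{5.2}$$
As $h\to0$, we have $\theta\to\theta_0=1/(1-\tau)$ and $\chi\to\chi_0\in(3/4,1)$.

We next choose the directions in which the residual will oscillate. Let $P>2T+2$. For $l\in\mathbb Z_P$, let $e_l\in\mathbb R^P$ be the unit vector proportional to $(\upsilon^{(i-l)\bmod P})_{i\in\mathbb Z_P}$. Summing a geometric series gives
$$\langle e_0,e_k\rangle=\frac{\upsilon^k+\upsilon^{P-k}}{1+\upsilon^P},\qquad0\le k\le P.$$
This decreases for $k\le P/2$. Choose $\upsilon\in(0,\chi]$ so that $\langle e_0,e_1\rangle=\chi$. Then $\upsilon\to\chi$ as $P\to\infty$.

Let $\mathcal C_l$ be the set of unit vectors within distance $\varrho$ of the short arc from $e_{l-1}$ to $e_l$. For small $\varrho$, these vectors have all entries at least $\varrho$. Their inner products with $e_{l-1}$ and $e_l$ are at least $1/2$.

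**Lemma 5.** *One can fix $h,P,\varrho$ and $c_0,c_1>0$ so that $1<\theta<1.2$ and, for $0\le t\le1$,*
$$\mu_0(t),\,\mu_1(t)\ge\tfrac12,\qquad\theta\mu_0(t)-\mu_1(t)=c_1(1-t),\tag{5.3}$$
$$\langle e,e_0\rangle+\lambda_k(t)\langle e,e_k\rangle\le2-c_0\qquad(e\in\mathcal C_k,\ k\not\equiv0,1\bmod P),\tag{5.4}$$
*where $\lambda_k(t)=\max\{1,|\mu_k(t)|/\mu_0(t)\}$.*

**Proof.** As $h\to0$ with $k$ fixed, $\mu_k(t)$ tends uniformly in $t$ to $1$ if $k>0$, to $1-\tau t$ if $k=0$, and to $1-\tau$ if $k<0$. The affine function in (5.3) vanishes at $t=1$ by the choice of $\theta$. Its value at $0$ tends to $\theta_0-1>0$. This proves (5.3).

Fix $L\ge2$ with $3\chi_0^L<\eta$. Take $h$ small, then $P$ large, then $\varrho$ small. Up to arbitrarily small errors, the left side of (5.4) is bounded as follows.

- If $-L\le k<0$ or $|k|>T$, then $\lambda_k=1$. The bound is $\|e_0+e_k\|\le(2+2\chi_0)^{1/2}<2$.
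- If $2\le k\le L$, then $\lambda_k\le\theta_0$. The bound is $(1+\theta_0^2+2\theta_0\chi_0^2)^{1/2}<2$.
- If $L<|k|\le T$, then $\langle e,e_0\rangle\le2\sqrt2\chi_0^L<\eta$ and $\lambda_k\le(2-4\eta)/(1-\tau)\le2-2\eta$. The bound is $2-\eta$. □

### 5.3. The kernel and the distribution

Three more small parameters $\Lambda,\varepsilon,\delta$ will be chosen, in this order. Put $\kappa=\kappa(\gamma/(1+\gamma))$. Take $J\asymp n^{1-\kappa}$ and an integer $j_n\asymp\log n$, specified in Section 5.5.

**Realization by functions.** On $X_1$ take a smooth partition of unity that approximates the indicators of $P-1$ slabs and is constant on some small cube. Normalize its members in $L^2$ to obtain $\Psi_1,\dots,\Psi_{P-1}$, and let $\Psi_P=\sqrt2\,\mathbf 1_{X_2}$. Their Gram matrix $\Sigma$ can be made arbitrarily close to the identity.

Identify $e\in\mathbb R^P$ with $\sum_l(\Sigma^{-1/2}e)_l\Psi_l$. This is an isometry onto $E=\operatorname{span}\{\Psi_l\}$. It sends unit vectors with entries at least $\varrho$ to functions bounded below by a positive constant.

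In the small cube, place disjoint normalized smooth bumps of mean zero and side $\asymp(i+1)^{-2}$, $i\ge0$. By Gram–Schmidt, realize $\bar r_j$ in the span of the first $j+1$ bumps. Define
$$S_j=\operatorname{span}\{\bar r_i:i\le j+1\},\quad\Pi_j=\operatorname{span}\{\bar r_j,\bar r_{j+1}\},\quad O_j=\operatorname{span}\{\bar r_i:i\le j-T\}.$$
Write $S_j=\Pi_j\oplus O_j\oplus Y_j$ as an orthogonal sum. Then $\dim Y_j\le T$ and $O_{j+1}\subset O_j\oplus Y_j$.

Put $S=S_{j_n}$. The sum $H=E\oplus S\oplus Z$ is orthogonal. On $S_j$, any fixed $C^k$ norm is at most $C(j+2)^C$ times the $L^2$ norm.

**Atoms.** For a subspace $Y$, let $\mathcal U(Y)$ consist of an orthonormal basis and its negatives, with $\mathcal U(\{0\})=\{0\}$. Define the symmetric sets
$$\mathcal G_j=\{\pm g_j+\Lambda\sigma_j(u+u'):u\in\mathcal U(O_j),\ u'\in\mathcal U(Y_j)\},\qquad\mathcal G_Z=\{\pm\delta J^{-s/d}\varphi_i:i\le J\}.$$
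The terms $u,u'$ will push the residual back to the path, in the manner of sliding mode control (Utkin, 1977).

The *directions of class* $l\in\mathbb Z_P$ are the elements of $\mathcal G_Z$ and of the sets $\mathcal G_j$ with $0\le j\le j_n$ and $j\equiv l$. Class $0$ also contains $\pm\varepsilon\delta\bar r_0$. Let $\mathcal A_l\subset\mathcal C_l$ be a finite $\varepsilon$-net containing $e_l$. The *atoms of class* $l$ are
$$e+\psi\langle e,e_l\rangle g,\qquad e\in\mathcal A_l,\quad g\text{ of class }l,\quad0\le\psi\le1.$$
Those with $\psi=1$ are called *principal*.

**The kernel.** Give each pair $(l,e)$ with $e\in\mathcal A_l$ its own cube in $X$, the cubes being disjoint. Using normalized convex combinations, choose a smooth map $u\mapsto e(u)$ into the unit vectors with entries at least $\varrho$ that equals $e$ on the cube of $(l,e)$.

Inside that cube, give each direction $g$ of class $l$ its own subcube, with cutoff $\psi_{l,e,g}$. The side is $\asymp J^{-1/d}$ for $g\in\mathcal G_Z$, $\asymp(j+2)^{-3}$ for $g\in\mathcal G_j$, and constant for the two extra directions. The subcubes fit disjointly because $|\mathcal G_j|\le C(j+2)$. Set
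$$K^{(n)}_u=e(u)+\sum_{l,e,g}\psi_{l,e,g}(u)\langle e,e_l\rangle g.$$
Every section is an atom or a unit vector of $E$.

The terms from $\mathcal G_Z$ have disjoint supports and derivatives of order $k$ of size $O(J^{(k-s)/d})$. The terms from $\mathcal G_j$ have total $C^s$ norm $O((j+2)^Cb_j^{-1-\gamma/2})$, which is summable. So $\|K^{(n)}\|_{C^s}$ is bounded in $n$. All directions satisfy $\|g\|_\infty\le C\delta$, so $K^{(n)}\ge k_0>0$ for small $\delta$.

**The distribution.** Let
$$f_\rho=\delta\mu_0e_0+\bar r_0,\qquad M=\|f_\rho\|_\infty+1.$$
Let the noise be zero on $X_1$ and an independent uniform sign on $X_2$. The target is a fixed linear combination of the sections $e_0\pm\varepsilon\delta\bar r_0$. Hence $(K^{(n)},\rho)$ is $(s,1)$-regular uniformly in $n$.

**The good event.** Let $\mathsf P$ be the projection onto $H$ for $\langle\cdot,\cdot\rangle_n$. Let $\xi_Z$ be the corresponding projection of $\xi$ onto $Z$, and put $\varepsilon_n=C\sqrt{J\log n/n}$. With probability tending to one, uniformly in $m$:

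- **(E1)** Every principal atom equals $K^{(n)}_{x_i}$ for some $i\le n$.
- **(E2)** For $f,g\in H$, both $\langle f,g\rangle_n$ and $\langle f,g\rangle_N$ are within $\varepsilon_n\|f\|\|g\|$ of $\langle f,g\rangle$.
- **(E3)** $\|\xi_Z\|_n^2\ge J/(2n)$, $\|\xi_Z\|_\infty\le\varepsilon_n$, and $\|\mathsf P\xi-\xi_Z\|_n^2\le(\log n)/n$.

For (E1), there are $O(J)$ principal atoms, and each occupies mass at least $c/J$. For (E2), the squares of an orthonormal basis of $H$ sum to at most $CJ$ pointwise, so the matrix Chernoff inequality applies (Tropp, 2012).

For (E3), condition on inputs satisfying (E2). Since the $\omega_i$ have disjoint supports, $\|\xi_Z\|_n^2$ is a sum of $J$ independent terms with mean $1/n$ and variance at most $2/n^2$. The coefficient of each $\omega_i$ is sub-Gaussian with variance parameter at most $2J/n$. Finally, $\xi$ vanishes on $X_1$, so $\mathsf P\xi-\xi_Z$ is its projection onto a line, with mean square $1/n$.

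### 5.4. The algorithm follows the path

We work on the good event, with $\delta$ so small and $n$ so large that
$$\sqrt{j+2}\,(\varepsilon_n+\sigma_j)\le\varepsilon^2\qquad(0\le j\le j_n).\tag{5.5}$$
In this subsection, constants never depend on $\varepsilon,\delta,j,j_n$ or $n$. They may depend on $\Lambda$ only after it is fixed in Step 1.

Let $Q$ project onto the orthogonal complement of $E$ for $\langle\cdot,\cdot\rangle_n$. We describe the residual $R=y-\hat f_k$ by the vectors $z\in E$, $r\in S$, $\zeta\in Z$ defined by
$$\langle z,e\rangle=\langle R,e\rangle_n\quad(e\in E),\qquad\langle r+\zeta,g\rangle=\langle R,Qg\rangle_n\quad(g\in S\oplus Z).$$
By (E2), the vector $g-Qg\in E$ has norm $O(\varepsilon_n\|g\|)$. Hence
$$\langle R,e+g\rangle_n=\langle z,e\rangle+\langle r+\zeta,g\rangle+O(\varepsilon_n\|z\|\|g\|),\tag{5.6}$$
where the error term is linear in $g$.

The space $E$ splits according to the two cubes. Thus $QS$ is supported on $X_1$ and $QZ$ on $X_2$. Consequently, subtracting $c(e+g)$ from $R$, with $\|e\|=1\ge\|g\|$, has these effects:

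- $z$ decreases by $c(e+O(\varepsilon_n))$;
- if $g\in S$, then $r$ decreases by $c(g+O(\varepsilon_n\|g\|))$ and $\zeta$ is unchanged;
- if $g\in Z$, the same holds with $r$ and $\zeta$ exchanged.

Also $r=r^\circ+O(\varepsilon_n\|r^\circ\|)$, where $r^\circ$ is the $S$-component of $f_\rho-\hat f_k$. Write $r_Y$ for the projection of $r$ onto a subspace $Y$, and put
$$w_i=\max_{g\in\mathcal G_i}\langle r,g\rangle,\qquad\nu=\max_{g\in\mathcal G_Z}\langle\zeta,g\rangle,\qquad V_l=\max_{g\text{ of class }l}\langle r+\zeta,g\rangle.$$

**Proposition 2.** *Let $\Lambda,\varepsilon,\delta$ be successively small enough and let $n$ be large. The run begins with consecutive finite stages $j=0,\dots,j_n-1$. There are numbers $\alpha_j>0$ with $|\log\alpha_j|\le C\sqrt\varepsilon\,(j+1)$ such that $\|r\|\asymp\alpha_jb_j^{-\gamma/2}$ throughout stage $j$. Just before the last step of that stage,*
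$$\|z\|+\nu\le C\delta\alpha_jb_j^{-1-\gamma}.$$

**Proof.** In stage $j$ write $A=\alpha_jb_j^{-\gamma/2}$, $W=\sigma_jA$ and $V=V_j$. The numbers $A$ and $W$ are fixed during the stage. We maintain three invariants:

- **(I1)** $\|z-\varsigma Ve_j\|\le\sqrt\varepsilon\,V$ for some sign $\varsigma$.
- **(I2)** $r_{\Pi_j}=\alpha\bar r_j(t)$, with $|\alpha/\alpha_j-1|\le\varepsilon$ and $-\varepsilon^{1/4}\le t\le1+\varepsilon^{1/4}$.
- **(I3)** $\|r_{O_j}\|\le W$, $\|r_{Y_j}\|\le\varepsilon^{1/3}A$, and $r^\circ\in S_j$.

Each stage starts with $\alpha=\alpha_j$ and $|t|\le\varepsilon^{1/4}$. It ends when an atom of class $j+1$ is selected.

The Gram matrix of $b_j^{\gamma/2}(\bar r_j,\bar r_{j+1})$ is nonsingular and independent of $j$. The part of $r$ orthogonal to $S_j$ is $O(\varepsilon_n\|r\|)$. Hence the invariants give $\|r\|\asymp A$ and
$$\varpi:=\|r-\alpha_j\bar r_j(t)\|/A\le C\varepsilon^{1/3}.$$

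*Step 1: the correlations.* If $i<j-T$, then $\mathcal G_i\subset O_j$, so $w_i\le C\delta W$. If $i\ge j-T$, then $\sigma_i\le C\sigma_j$, and (5.1) gives
$$w_i=W\big(|\mu_{i-j}(t)|+O(\Lambda+\varpi)\big).$$
The directions $\pm\varepsilon\delta\bar r_0$ have correlation $O(\varepsilon W)$, since either $\bar r_0\in O_j$ or $\sigma_j\asymp\delta$. Because $O_i\oplus Y_i\perp\Pi_i$, we have more precisely
$$w_j=W\big(\mu_0(t)+O(\varpi)\big),\qquad w_{j+1}=W\big(\mu_1(t)+O(\Lambda|1-t|+\varpi)\big).$$

Now fix $\Lambda$ small. For small $\varepsilon$, Lemma 5 has the following consequences.

- We have $V=\max\{\nu,w_j\}\ge cW$ and $V_{j+1}=\max\{\nu,w_{j+1}\}\le1.3V$. Every $V_l$ is $O(V)$.
- In classes $j$ and $j+1$, directions outside $\mathcal G_j\cup\mathcal G_{j+1}\cup\mathcal G_Z$ have correlation at most $V/2$.
- In every other class, $V\langle e,e_j\rangle+V_l\langle e,e_l\rangle\le(2-c_0/2)V$ for $e\in\mathcal C_l$.

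Moreover, for some $c'\in[c_1/2,2c_1]$ depending on the state,
$$\theta w_j-w_{j+1}=W\big(c'(1-t)+O(\varpi)\big).\tag{5.7}$$

*Step 2: the selected atom.* By (5.6), the best normalized correlation in class $l$ is
$$\max_{e\in\mathcal A_l}\big(|\langle z,e\rangle|+V_l\langle e,e_l\rangle\big)+O(\varepsilon^2V).$$
For $l\in\{j,j+1\}$ put $a_l=\varsigma z+V_le_l$. By (I1), $a_l/\|a_l\|\in\mathcal C_l$. The net property shows that the best correlation in class $l$ is then $\|a_l\|+O(\varepsilon^2V)$.

Since $\|a_j\|=2V+O(\sqrt\varepsilon V)$, Step 1 excludes all other classes. Sections lying in $E$ have correlation at most $1.1V$ and are excluded too.

After multiplication by the sign of its correlation, the selected atom is therefore $\varsigma e+\psi\langle e,e_l\rangle g$ with $l\in\{j,j+1\}$. The opposite sign in front of $e$ would give correlation at most $1.3V$. Comparison with the best correlation in the class gives
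$$\big\|e-a_l/\|a_l\|\big\|\le C\varepsilon,\qquad\psi\langle r+\zeta,g\rangle\ge V_l-C\varepsilon^2V.\tag{5.8}$$
The atom is subtracted with coefficient $\|a_l\|+O(\varepsilon^2V)$. So the new $z$ equals $-\varsigma V_le_l+O(\varepsilon V)$, while $V_l$ changes by $O(\delta^2V)$. Thus (I1) holds after the step, with $l$ in place of $j$.

Finally, $\|a_{j+1}\|^2=V^2+V_{j+1}^2+2\chi VV_{j+1}+O(\sqrt\varepsilon V^2)$. By (5.2),
$$l=j\ \Rightarrow\ V_{j+1}\le(\theta+C\sqrt\varepsilon)V,\qquad l=j+1\ \Rightarrow\ V_{j+1}\ge(\theta-C\sqrt\varepsilon)V.\tag{5.9}$$

*Step 3: motion along the path.* Suppose $l=j$. If $g\in\mathcal G_Z$, then $r$ and $r^\circ$ do not change. Otherwise $g\in\mathcal G_j$, and we call the step *forward*.

In a forward step, (5.8) gives $V\le(1+C\varepsilon^2)w_j\le CW$ and shows that $g_j$ occurs in $g$ with a plus sign. By (5.7) and (5.9), a forward step can start only when
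$$t\le1+C(\sqrt\varepsilon+\varpi).\tag{5.10}$$

Keep the selected $e$ fixed. Regard the normalized correlation of $\varsigma e+\langle e,e_j\rangle g$ as a function of $g\in\operatorname{conv}\mathcal G_j$. Its numerator is $O(W)$, and its denominator has gradient $O(\varepsilon_n+\sigma_j)$. Using (5.6) and $\sigma_j\|r\|\le CW$, the gradient of the quotient is
$$\frac{\langle e,e_j\rangle}{\|e\|_N}\,r+O\big((\varepsilon_n+\sigma_j)W\big).\tag{5.11}$$
The correlation thus increases strictly along the segment from $0$ to the selected $g$. By (E1), $\psi=1$. The update is therefore
$$r\mapsto r-c\big(g_j+\Lambda\sigma_j(u+u')\big)+O(\varepsilon_n\sigma_jW),\qquad c\asymp W.$$
It increases $t$ by an amount $\asymp\sigma_j^2$ and changes $\log\alpha$ by $O(\varepsilon_n\sigma_j^2)$. By (5.10), a stage has at most $C\sigma_j^{-2}$ forward steps, and (I2) is preserved. At least $c\sigma_j^{-2}$ forward steps occur before $t$ reaches $1/2$.

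*Step 4: correction of errors.* Let $Y$ be $O_j$ or $Y_j$, of dimension $D$ with $1\le D\le j+2$. Let $u\in\mathcal U(Y)$ be the vector used in a forward step. By (E1), every other choice of $u$ was available with the rest of the atom unchanged. Hence (5.11) and (5.5) give
$$\langle r_Y,u\rangle\ge(\|r_Y\|-C\varepsilon^2W)/\sqrt D.$$
Suppose $\|r_Y\|\ge\varepsilon W$. Use
$$\|r_Y-au\|\le\|r_Y\|-a\frac{\langle r_Y,u\rangle}{\|r_Y\|}+\frac{a^2}{2\|r_Y\|},\qquad a\asymp\sigma_jW,$$
together with (5.5). It shows that the step reduces $\|r_Y\|$ by at least $c\sigma_jW/\sqrt D$. If instead $\|r_Y\|<\varepsilon W$, the new norm is at most $2\varepsilon W$. So (I3) is preserved.

The total reduction available before $t$ reaches $1/2$ is at least $cA/\sqrt D$. For $Y=O_j$ this exceeds $W$, by (5.5). For $Y=Y_j$ it exceeds $\varepsilon^{1/3}A$, because $D\le T$. Therefore
$$t\ge\tfrac12\quad\Longrightarrow\quad\|r_{O_j}\|,\ \|r_{Y_j}\|\le2\varepsilon W\quad\text{and}\quad\varpi\le C\varepsilon.\tag{5.12}$$

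*Step 5: the change of stage.* Every step reduces $\|R\|_n^2$ by at least $cW^2$, so a step with $l=j+1$ eventually occurs. Since $\theta>1$, (5.8) and (5.9) show that this step uses $g\in\mathcal G_{j+1}$ and that $w_{j+1}\ge(\theta-C\sqrt\varepsilon)V$. In particular $\nu\le V\le CW$, which gives the asserted bound on $\|z\|+\nu$.

By (5.7), $t\ge1-C\varepsilon^{1/3}$ at this moment. So (5.12) applies, both now and at the start of the last forward step. Then (5.7) and (5.10) give $|t-1|\le C\sqrt\varepsilon$.

The step itself moves $r$ by $O(\sigma_jW)$. Since $O_{j+1}\subset O_j\oplus Y_j$, we have afterwards
$$\|r-\alpha_j\bar r_{j+1}\|\le C\sqrt\varepsilon A,\qquad\|r_{O_{j+1}}\|\le C\varepsilon W,\qquad r^\circ\in S_{j+1}.$$
These give the starting conditions of stage $j+1$, with $\alpha_{j+1}=\alpha_j(1+O(\sqrt\varepsilon))$.

It remains to start the induction. By (E2) and (E3), at $k=0$ we have $r^\circ=\bar r_0$, $r=\bar r_0+o(1)$, $z=\delta\mu_0e_0+o(1)$ and $\nu=o(1)$ as $n\to\infty$. Since $O_0=Y_0=\{0\}$, (I2) and (I3) hold with $\alpha_0=1+o(1)$ and $t=o(1)$. Step 1 uses only these two invariants, and gives $V=\delta\mu_0+o(1)$. So (I1) holds as well. □

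### 5.5. Estimate of the learning rate from below

**Proof of Theorem 2.** Choose $\gamma\in(\gamma^*,1.2)$ so that $\kappa=\kappa(\gamma/(1+\gamma))<\kappa'$. Put $B=n^{\kappa/\gamma}$. The definition of $\kappa$ gives
$$J/n\asymp B^{-\gamma},\qquad J^{1/p}\asymp B^{1+\gamma/2}.$$
Write $b=b_{j_n}$. By Proposition 2, $b^{-\iota}\le\alpha_j\le b^\iota$ for $j<j_n$, where $\iota=C\sqrt\varepsilon<1/4$. Choose $j_n$ so that $b\asymp B^{1+4\iota}$.

Let $k_*$ be the time just before the last step of stage $j_n-1$. We treat $k\le k_*$ and $k\ge k_*$ separately. In both cases we use the pointwise inequality
$$|\pi(f)-f_\rho|\ge\min\{|f-f_\rho|,1\}.$$

*Up to time $k_*$, the target has not been fitted.* Let $g=(f_\rho-\hat f_k)\mathbf 1_{X_1}$. Proposition 2 gives $\|g\|\ge\|r^\circ\|\ge cb^{-\iota-\gamma/2}$. Since $g\in E\oplus S$, we also have $\|g\|_\infty\le(\log n)^C\|g\|$. Hence
$$\|\pi(\hat f_k)-f_\rho\|^2\ge\frac{\|g\|^2}{1+\|g\|_\infty^2}\ge cb^{-\gamma-2\iota}\ge cn^{-\kappa-C\iota}.$$
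For small $\varepsilon$ and large $n$, this is at least $n^{-\kappa'}$.

*From time $k_*$ on, the noise has been fitted.* At time $k_*$,
$$\|\zeta\|\le\delta^{-1}J^{1/p}\nu\le CJ^{1/p}b^{\iota-1-\gamma}\le Cb^{\iota-\gamma/2}.$$
The same bound holds for $\|z\|$ and $\|r\|$. Since $\gamma>1$ and $\iota<1/4$, (E2) gives
$$\|\mathsf PR\|_n\le Cb^{\iota-\gamma/2}=o(B^{-\gamma/2})=o\big(\sqrt{J/n}\big).$$
Every later step subtracts an element of $H$ and, by (E2), does not increase $\|R\|_n$. So this bound persists for all $k\ge k_*$.

Now $\hat f_k-f_\rho=\mathsf P\xi-\mathsf PR$. By (E2) and (E3),
$$\sup_{k\ge k_*}\|\hat f_k-f_\rho-\xi_Z\|=o\big(\sqrt{J/n}\big).$$
The map $v\mapsto\min\{|v|,1\}$ is 1-Lipschitz, and $\|\xi_Z\|_\infty\le1$. Therefore
$$\|\pi(\hat f_k)-f_\rho\|\ge\|\xi_Z\|-o\big(\sqrt{J/n}\big)\ge cn^{-\kappa/2}.$$
Since $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2$, the two cases prove the theorem. □

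## 6. Conclusion and discussion

The semi-supervised pure greedy algorithm has learning exponent $\kappa(\min\{q,q^*\})$. Unlabeled data supply the centers used in the upper bound, but no amount of them moves the threshold $q^*$. Above it, the algorithm can be forced to fit the noise before it has fitted the target. Constrained least squares over the same dictionary does not saturate.

Two questions are not settled here.

1. **Particular kernels.** Theorem 2 is a worst-case statement. Its kernels are nonsymmetric and depend on $n$, within a fixed regularity class. Its domain has two components, which lets us keep the kernel strictly positive while separating the noise from the path. A specific kernel, such as the Gaussian, may behave better.
2. **Lower-order factors.** For $q<q^*$ the rate is exact up to constants. For $q\ge q^*$ we determine the exponent, but not whether a bound of exactly $Cn^{-\kappa(q^*)}$ holds.
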